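\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\Amc}{\mathcal{A}}
\newcommand{\Bmc}{\mathcal{B}}
\newcommand{\Dmc}{\mathcal{D}}
\newcommand{\Mmc}{\mathcal{M}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Pmc}{\mathcal{P}}
\newcommand{\Vmc}{\mathcal{V}}
\newcommand{\Oexa}{\Omc_{\mathsf{exa}}}
\newcommand{\Opin}{\Omc^{\mathit{pin}}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\fm}{\mathsf{fm}}
\newcommand{\nf}{\mathsf{nf}}
\newcommand{\wto}{\rightharpoonup}

\begin{document}
\title{A Short Correctness Proof for\\ Consequence-Based Axiom Pinpointing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A pinpointing formula describes the subsets of an ontology from which a
given consequence follows. Ozaki and Pe\~naloza showed how to compute one by
propagating Boolean labels through the rules of a consequence-based
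algorithm until saturation. We derive their correctness theorem from a single
identity: applying a rule commutes with evaluating the labels. We assume only
that the underlying algorithm decides the consequence correctly on every
sub-ontology. This assumption is implicit in the original proof, and we show
that it is necessary.
\end{abstract}

\section{Introduction}

When a large ontology has an unexpected consequence, its maintainers need to
know which axioms are to blame. Finding them is the task of \emph{axiom
pinpointing}~\cite{SC03,Pen20}. A complete answer is given by a
\emph{pinpointing formula}, a monotone Boolean formula with one variable per
axiom, whose models are the sub-ontologies entailing the consequence.

Glass-box methods obtain this formula by instrumenting a reasoner. They have
been developed for tableaux~\cite{BH95,BP10t}, for automata~\cite{BP10a}, and
for the completion procedure of $\mathcal{EL}^+$~\cite{BPS07}. Ozaki and
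Pe\~naloza~\cite{OP18} gave one for arbitrary consequence-based algorithms,
which close a set of statements under inference rules. Their main
theorem~\cite[Theorem~9]{OP18} says that the labels present at saturation are
pinpointing formulae. As in~\cite{BP10t}, the proof projects labelled states
along a valuation. One lemma shows that projection preserves reachability,
and a second that it preserves saturation, each by a case analysis. The two
directions of the theorem are then proved separately. One of them uses
termination to obtain an auxiliary run, and uniqueness of saturated states to
compare that run with the projected one.

Related results are known for databases. That computing with annotations
commutes with evaluating them is the principle behind conditional
tables~\cite{IL84} and semiring provenance~\cite{GKT07}; see~\cite{BOP23} for
the connection to pinpointing. To reach the theorem by this route, one
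develops the least fixpoint semantics of annotated Datalog and shows that
every saturating run computes that fixpoint. Closer to our setting, Shahin,
Chechik, and Salay~\cite[Theorem~1]{SCS19} show that forward chaining with
Boolean labels commutes with projection, by two inductions over derivation
trees.

In this work, we give a shorter proof of the theorem of~\cite{OP18}. It
applies whenever the algorithm is correct for the given consequence on all
sub-ontologies, which is the weakest possible assumption. Projections and the
commutation principle are taken from the works above. The simplification is
to treat every rule as a \emph{total} map on states, which does nothing when
the rule is not applicable. A run is then a composition of these maps, and a
saturated state is a common fixed point of them, so one commutation identity
transfers both notions. We need no separate saturation lemma, auxiliary run,
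termination, uniqueness of saturated states, derivation trees, or least
fixpoints, and both directions are obtained at once. The proof consists of
Lemma~\ref{lem:commute} and the few lines following
Theorem~\ref{thm:correct}.

\section{Preliminaries}

We use the setting of~\cite{OP18}. An \emph{ontology} is a finite set of
axioms. A \emph{c-property} is a relation $\Pmc$ between ontologies and
axioms that is preserved when the ontology grows. We fix one, and read
$(\Omc,\alpha)\in\Pmc$ as ``$\Omc$ entails $\alpha$''.

Each axiom $\beta$ has its own propositional variable $\lab(\beta)$. Given an
ontology $\Omc$, a \emph{valuation} is a set $\Vmc\subseteq\lab(\Omc)$, whose
elements are the true variables. It selects the sub-ontology
$\Omc_\Vmc:=\{\beta\in\Omc\mid\lab(\beta)\in\Vmc\}$. By a \emph{formula} we
mean one built from $\lab(\Omc)$, $\top$, and $\bot$ using $\land$ and
$\lor$. The empty conjunction is $\top$ and the empty disjunction is $\bot$.
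A formula $\varphi$ is a \emph{pinpointing formula} for $\alpha$ w.r.t.\
$\Omc$ if, for all valuations $\Vmc$,
\[
(\Omc_\Vmc,\alpha)\in\Pmc \quad\text{iff}\quad \Vmc\models\varphi .
\]

\begin{example}\label{exa:onto}
Let $\Pmc$ be entailment of concept inclusions, and let $\Oexa$ consist of
$A\sqsubseteq B$, $B\sqsubseteq C$, and $A\sqsubseteq C$, with variables $x$,
$y$, and $z$, respectively. Then $z\lor(x\land y)$ is a pinpointing formula
for $A\sqsubseteq C$ w.r.t.\ $\Oexa$.
\end{example}

\section{Consequence-based Algorithms}

A \emph{consequence-based algorithm} is given by a set of \emph{rules}
$R=\Bmc_0\to\Bmc_1$, where $\Bmc_0$ and $\Bmc_1$ are finite sets of
statements, called \emph{consequences}. The same rules are used for an
ontology and for its subsets. A \emph{state} is a set $\Amc$ of consequences.
The rule $R$ is \emph{applicable} to $\Amc$ when $\Bmc_0\subseteq\Amc$ and
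$\Bmc_1\not\subseteq\Amc$, in which case we write $\Amc\to\Amc\cup\Bmc_1$. A
\emph{run} is a sequence of such steps, and a state that admits no step is
\emph{saturated}. Runs start from the input ontology, after its axioms have
been put into a normal form. Until Section~\ref{sec:norm}, inputs are taken
to be normalized.

We let every rule act on every state, by setting
\begin{equation}\label{eq:classical}
R(\Amc):=\Amc\cup\{\beta\in\Bmc_1\mid\Bmc_0\subseteq\Amc\}.
\end{equation}
This map applies $R$ if it is applicable, and leaves the state unchanged
otherwise. For a finite sequence $w=R_1,\dots,R_k$ of rules, let
$w(\Amc):=R_k(\cdots R_1(\Amc)\cdots)$. Thus, \emph{the states reachable from
$\Amc$ are those of the form $w(\Amc)$, and the saturated states are those
fixed by every rule.}

\begin{definition}[Correctness]\label{def:correct}
The algorithm is \emph{correct for $\alpha$ on} an ontology $\Mmc$ if, for
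every saturated state $\Amc$ reachable from $\Mmc$, we have
$(\Mmc,\alpha)\in\Pmc$ iff $\alpha\in\Amc$.
\end{definition}

In~\cite[Definition~2]{OP18}, an algorithm is called correct if, on every
ontology $\Mmc$, it terminates and has this property for all $\alpha$ in a
specified set $\delta(\Mmc)$. The statement of~\cite[Theorem~9]{OP18} does
not mention $\delta$, but its proof uses soundness and completeness for
$\alpha$ on every $\Omc_\Vmc$. We make this assumption explicit.
Corollary~\ref{cor:converse} will show that nothing is lost by doing so.

\section{The Pinpointing Extension}

Fix an ontology $\Omc$. A \emph{pinpointing state} $\Phi$ assigns a formula
$\Phi(\beta)$, its \emph{label}, to every consequence $\beta$. As
in~\cite{OP18}, a consequence that is absent counts as labelled with $\bot$.
The initial state $\Opin$ labels each $\beta\in\Omc$ with $\lab(\beta)$ and
everything else with $\bot$. For a finite set $\Bmc$ of consequences, let
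$\fm(\Bmc,\Phi):=\bigwedge_{\beta\in\Bmc}\Phi(\beta)$. In this notation,
\cite[Definition~4]{OP18} reads as follows.

\begin{definition}[Pinpointing Application]
For a rule $R=\Bmc_0\to\Bmc_1$ and a pinpointing state $\Phi$, define
$R(\Phi)$ by
\begin{equation}\label{eq:labelled}
R(\Phi)(\beta):=
\begin{cases}
\Phi(\beta)\lor\fm(\Bmc_0,\Phi) & \text{if }\beta\in\Bmc_1,\\
\Phi(\beta) & \text{otherwise.}
\end{cases}
\end{equation}
If $\fm(\Bmc_0,\Phi)\not\models\fm(\Bmc_1,\Phi)$, then $R$ is
\emph{pinpointing applicable} to $\Phi$, and we write $\Phi\wto R(\Phi)$. A
state that admits no such step is \emph{pinpointing saturated}.
\end{definition}

Write $\Phi\equiv\Psi$ if corresponding labels are equivalent. Since
$\varphi\lor\psi\equiv\varphi$ iff $\psi\models\varphi$, the rule $R$ is
pinpointing applicable iff $R(\Phi)\not\equiv\Phi$. So here too,
\emph{saturated means fixed by every rule}, now up to equivalence.

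The \emph{$\Vmc$-projection} of $\Phi$ is the state
$\Phi_\Vmc:=\{\beta\mid\Vmc\models\Phi(\beta)\}$. By definition,
$(\Opin)_\Vmc=\Omc_\Vmc$, and $\Phi\equiv\Psi$ iff $\Phi_\Vmc=\Psi_\Vmc$ for
all $\Vmc$.

\begin{example}\label{exa:run}
Consider $\Oexa$ and the algorithm whose only rule is
$\{A\sqsubseteq B,\,B\sqsubseteq C\}\to\{A\sqsubseteq C\}$. The pinpointing
extension makes one step, shown in Table~\ref{tab:run}. The rows of the table
are the labels, and the columns are the projections. Updating the last row
by~\eqref{eq:labelled} has the same effect as updating every column
by~\eqref{eq:classical}.
\end{example}

\begin{table}[tb]
\caption{The state reached in Example~\ref{exa:run}. The rule changed only
the boxed entry.}
\label{tab:run}
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{@{}llcccccccc@{}}
\toprule
Consequence & Label & $\emptyset$ & $x$ & $y$ & $z$ & $xy$ & $xz$ & $yz$ & $xyz$\\
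\midrule
$A\sqsubseteq B$ & $x$               & 0&1&0&0&1&1&0&1\\
$B\sqsubseteq C$ & $y$               & 0&0&1&0&1&0&1&1\\
$A\sqsubseteq C$ & $z\lor(x\land y)$ & 0&0&0&1&\fbox{1}&1&1&1\\
\bottomrule
\end{tabular}
\end{table}

This agreement between rows and columns holds for every rule, whether or not
it is applicable.

\begin{lemma}\label{lem:commute}
For every rule $R$, pinpointing state $\Phi$, and valuation $\Vmc$,
\[
R(\Phi)_\Vmc=R(\Phi_\Vmc).
\]
\end{lemma}
\begin{proof}
Let $R=\Bmc_0\to\Bmc_1$. We have $\Vmc\models\fm(\Bmc_0,\Phi)$ iff
$\Bmc_0\subseteq\Phi_\Vmc$. Hence, evaluating~\eqref{eq:labelled} at $\Vmc$
gives
$R(\Phi)_\Vmc=\Phi_\Vmc\cup\{\beta\in\Bmc_1\mid\Bmc_0\subseteq\Phi_\Vmc\}$,
which is $R(\Phi_\Vmc)$ by~\eqref{eq:classical}. \qed
\end{proof}

The main theorem follows directly.

\begin{theorem}[Correctness of Pinpointing]\label{thm:correct}
Let $\Omc$ be a normalized ontology and $\alpha$ an axiom, and let the
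algorithm be correct for $\alpha$ on every subset of $\Omc$. If
$\Opin\wto^*\Phi$ and $\Phi$ is pinpointing saturated, then $\Phi(\alpha)$ is
a pinpointing formula for $\alpha$ w.r.t.\ $\Omc$.
\end{theorem}
\begin{proof}
Write $\Phi=w(\Opin)$, where $w$ lists the rules that were applied, and let
$\Vmc$ be a valuation. Using Lemma~\ref{lem:commute} first for the successive
rules of $w$, and then for an arbitrary rule $R$, we get
\[
\Phi_\Vmc=w(\Omc_\Vmc)
\qquad\text{and}\qquad
R(\Phi_\Vmc)=R(\Phi)_\Vmc=\Phi_\Vmc ,
\]
where the last equality holds because $R(\Phi)\equiv\Phi$. So $\Phi_\Vmc$ is
a saturated state reachable from $\Omc_\Vmc$. By correctness,
$(\Omc_\Vmc,\alpha)\in\Pmc$ iff $\alpha\in\Phi_\Vmc$, that is, iff
$\Vmc\models\Phi(\alpha)$. \qed
\end{proof}

Lemma~\ref{lem:commute} sharpens the one-step claim in the proof
of~\cite[Lemma~6]{OP18}, which says that during a pinpointing application
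each projection either makes a step or stays unchanged. That claim is silent
about saturated states, where there is no application, and so these need a
second argument~\cite[Lemma~8]{OP18}. The identity covers them as well.

The remaining results are complements to the theorem. First, the order of rule
applications is irrelevant, as in~\cite[Corollary~10]{OP18}, and the
hypothesis of Theorem~\ref{thm:correct} cannot be weakened.

\begin{corollary}\label{cor:converse}
All pinpointing saturated states reachable from $\Opin$ are equivalent. If
$\Phi$ is such a state and $\Phi(\alpha)$ is a pinpointing formula for
$\alpha$ w.r.t.\ $\Omc$, then the algorithm is correct for $\alpha$ on every
subset of $\Omc$.
\end{corollary}
\begin{proof}
Let $\Amc$ and $\Amc'=w(\Omc_\Vmc)$ be saturated states reachable from
$\Omc_\Vmc$. The maps~\eqref{eq:classical} preserve inclusion and
$\Omc_\Vmc\subseteq\Amc$, so $\Amc'\subseteq w(\Amc)=\Amc$. By symmetry,
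$\Amc=\Amc'$. The display in the previous proof, which does not use
correctness, now shows that $\Phi_\Vmc$ is the only saturated state reachable
from $\Omc_\Vmc$. Both claims follow. \qed
\end{proof}

In particular, it would not suffice to assume $\alpha\in\delta(\Omc)$. The
algorithm without rules is correct for concept inclusions in the sense
of~\cite{OP18} if we take $\delta(\Mmc)=\Mmc$. On the input
$\{A\sqsubseteq A\}$, it labels $A\sqsubseteq A$ with a variable, whereas the
pinpointing formula is $\top$.

Second, Lemma~\ref{lem:commute} shows that a saturated state is reached, and
bounds the number of steps needed.

\begin{theorem}[Termination]\label{thm:term}
Let $\Omc$ be a normalized ontology with $n$ axioms.
\begin{enumerate}
\item If all runs from all subsets of $\Omc$ have at most $f$ steps, then all
pinpointing runs from $\Opin$ have at most $2^nf$ steps.
\item If all runs from $\Omc$ have at most $f$ steps, then all pinpointing
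runs from $\Opin$ have at most $2^n(f+n/2)$ steps.
\end{enumerate}
\end{theorem}
\begin{proof}
Every pinpointing step changes at least one of the $2^n$ projections. By
Lemma~\ref{lem:commute}, the changes to the $\Vmc$-projection form a run from
$\Omc_\Vmc$. This proves the first claim.

For the second, consider a run from $\Mmc\subseteq\Omc$. At most
$|\Omc\setminus\Mmc|$ of its steps add only elements of $\Omc$. If we adjoin
$\Omc$ to all its states, these steps disappear and the others form a run
from $\Omc$. So the run has at most $f+|\Omc\setminus\Mmc|$ steps. Summing
over $\Mmc$ gives $2^n(f+n/2)$. \qed
\end{proof}

The first bound is that of~\cite[Theorem~7]{OP18}, with $f$ understood to
cover the sub-ontologies. This reading matters: in Example~\ref{exa:run}, the
algorithm makes no step on $\Oexa$, but its extension makes one.

\section{Accounting for Normalization}\label{sec:norm}

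Suppose now that normalization replaces each axiom $\gamma\in\Omc$ by a
finite set $\nf(\gamma)$, and put
$\nf(\Mmc):=\bigcup_{\gamma\in\Mmc}\nf(\gamma)$ for $\Mmc\subseteq\Omc$.
Correctness on $\Mmc$ then refers to the saturated states reachable from
$\nf(\Mmc)$. Following~\cite[Section~5]{OP18}, the extension starts from
\[
\Opin(\beta):=\bigvee\{\lab(\gamma)\mid\gamma\in\Omc,\ \beta\in\nf(\gamma)\}.
\]
The $\Vmc$-projection of this state is $\nf(\Omc_\Vmc)$. The first equation in
the proof of Theorem~\ref{thm:correct} becomes
$\Phi_\Vmc=w(\nf(\Omc_\Vmc))$, and the second is unchanged. Hence $\Phi_\Vmc$
is a saturated state reachable from $\nf(\Omc_\Vmc)$, and the theorem also
holds for ontologies that are normalized axiom by axiom.

\section{Conclusions}

Once rules are viewed as total maps, the pinpointing extension is the
original algorithm run on all sub-ontologies in lockstep. At saturation, it
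therefore yields a pinpointing formula for a consequence exactly when the
original algorithm is correct for that consequence on each of them.

The argument uses the fact that a rule adds a fixed set of consequences.
Tableau rules may branch and introduce fresh individuals, so they are not
maps of the form~\eqref{eq:classical}. It would be interesting to know
whether the correctness proof of~\cite{BP10t} can be shortened in a similar
way.

\begin{thebibliography}{11}

\bibitem{BH95}
F.~Baader and B.~Hollunder.
Embedding defaults into terminological knowledge representation formalisms.
\emph{Journal of Automated Reasoning}, 14(1):149--180, 1995.

\bibitem{BP10a}
F.~Baader and R.~Pe\~naloza.
Automata-based axiom pinpointing.
\emph{Journal of Automated Reasoning}, 45(2):91--129, 2010.

\bibitem{BP10t}
F.~Baader and R.~Pe\~naloza.
Axiom pinpointing in general tableaux.
\emph{Journal of Logic and Computation}, 20(1):5--34, 2010.

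\bibitem{BPS07}
F.~Baader, R.~Pe\~naloza, and B.~Suntisrivaraporn.
Pinpointing in the description logic $\mathcal{EL}^+$.
In \emph{Proc.\ KI}, 2007.

\bibitem{BOP23}
C.~Bourgaux, A.~Ozaki, and R.~Pe\~naloza.
Semiring provenance for lightweight description logics.
arXiv:2310.16472, 2023.

\bibitem{GKT07}
T.~J. Green, G.~Karvounarakis, and V.~Tannen.
Provenance semirings.
In \emph{Proc.\ PODS}, 2007.

\bibitem{IL84}
T.~Imieli\'nski and W.~Lipski.
Incomplete information in relational databases.
\emph{Journal of the ACM}, 31(4):761--791, 1984.

\bibitem{OP18}
A.~Ozaki and R.~Pe\~naloza.
Consequence-based axiom pinpointing.
arXiv:1805.10250, 2018.

\bibitem{Pen20}
R.~Pe\~naloza.
Axiom pinpointing.
arXiv:2003.08298, 2020.

\bibitem{SC03}
S.~Schlobach and R.~Cornet.
Non-standard reasoning services for the debugging of description logic
terminologies.
In \emph{Proc.\ IJCAI}, 2003.

\bibitem{SCS19}
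R.~Shahin, M.~Chechik, and R.~Salay.
Lifting Datalog-based analyses to software product lines.
In \emph{Proc.\ ESEC/FSE}, pages 39--49, 2019. arXiv:1907.02192.

\end{thebibliography}
\end{document}
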